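\documentclass[runningheads]{llncs}
\usepackage{amsmath,amsfonts}
\begin{document}
\title{A Short Proof of the Tight LPT Ratios\\ on Two to Five Uniform Processors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the Tight LPT Ratios on Two to Five Processors}
\institute{}
\maketitle

\begin{abstract}
Mitsunobu, Suda, and Suppakitpaisarn proved that, on $m=3,4,5$ uniform processors, the worst-case approximation ratio of the longest processing time (LPT) algorithm is the positive root of $2x^m-x^{m-1}-\cdots-x-2$. Their proof is a long case analysis of minimal instances. We prove the same theorem, together with the classical case $m=2$, by averaging one piecewise linear weight function over the processors. The proof is self-contained, treats all numbers of tasks at once, and uses neither minimal instances nor domination.\\
\textbf{Keywords:} Scheduling, LPT Algorithm, Approximation Ratio, Weight Function
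\end{abstract}

\section{Introduction}

This paper concerns the scheduling problem $Q||C_{\max}$, which has the following ingredients.
\begin{itemize}
\item \textbf{Tasks:} There are $n$ independent tasks, whose sizes $t(1),\dots,t(n)$ are known in advance.
\item \textbf{Uniform processors:} There are $m$ processors with speeds $s(1),\dots,s(m)$. If processor $p$ receives tasks of total size $w$, it finishes at time $w/s(p)$.
\item \textbf{Objective:} Each task goes to one processor. The latest finishing time, called the makespan, is to be minimized.
\end{itemize}
The longest processing time (LPT) algorithm is the standard greedy rule for this problem:
\begin{enumerate}
\item Sort the tasks by non-increasing size.
\item In that order, append each task to a processor on which it would finish earliest.
\end{enumerate}
Everything below holds however ties are broken.

\subsection{Previous Works}

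For identical processors, Graham \cite{graham} found the tight ratio $4/3-1/(3m)$. For arbitrary speeds and unrestricted $m$, the bounds of Dobson \cite{dobson} and Friesen \cite{friesen} were improved by Kov\'acs \cite{kovacs}, who placed the ratio between $1.54$ and $1+\sqrt3/3\approx1.577$.

For fixed $m\ge2$, let $\rho_m$ be the positive root of
\[
\mathcal P_m(x)=2x^m-x^{m-1}-\cdots-x-2 .
\]
The values for $m=2,3,4,5$ are about $1.28$, $1.38$, $1.43$, and $1.46$. Gonzalez, Ibarra, and Sahni \cite{gis} proved that the ratio lies between $\rho_m$ and $2m/(m+1)$, and that it equals $\rho_2$ for two processors.

The work closest to ours is that of Mitsunobu, Suda, and Suppakitpaisarn \cite{mss}, who proved that the ratio equals $\rho_m$ for $m=3,4,5$. Relying on the two-processor result and on the principle of domination, they work out the possible LPT and optimal schedules of a minimal instance. The cases $n=m+1$, $n=m+2$, and $(m,n)=(5,8)$ need different arguments, and the second alone takes nine lemmas and a theorem.

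There is also a computational approach to such bounds, based on mathematical programming \cite{savant,ijoc}. The abstract of \cite{ijoc} describes a reduction to instances with few tasks, followed by the solution of mathematical programs. It reports known and new ratios for several algorithms on up to seven processors.

\subsection{Our Contributions}

We give a short proof that the ratio is $\rho_m$ for $m=2,3,4,5$. The statement belongs to \cite{gis,mss}, and our contribution is the proof of the upper bound. It runs as follows.
\begin{enumerate}
\item In Section 2, we recall the bad instance of \cite{gis}. We define the weight of a task so that the sizes in that instance become equally spaced.
\item In Section 3, we show that an inequality between the weights of two sets of tasks implies an inequality between their sizes.
\item In Section 4, we observe that just before its last step, LPT has placed one unit of weight less than the optimal schedule. It is therefore behind by at least $1/m$ on some processor, and that processor can finish the last task in time.
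\end{enumerate}

Several ingredients are borrowed. Discarding the tasks after the one that finishes last goes back to Graham \cite{graham}. Averaging over the processors, with sizes in place of weights, is used in \cite{gis} and in \cite[Lemma~15]{mss}. The recurrence behind our weights is that of the instance in \cite{gis}, and it also drives the case $n=m+1$ in \cite{mss}. Weight functions are a classical tool in bin packing \cite{johnson} and scheduling \cite{coffman}. What we add is the particular function, for which averaging alone gives the tight bound.

\section{Preliminaries}

\subsection{Notations}

For an instance $I$, we write $LPT(I)$ and $OPT(I)$ for the makespans of the LPT schedule and of an optimal schedule. Tasks of size zero affect neither, so we take all sizes to be positive. The total size of a set $T$ of tasks is $t(T)$.

Fix $m\ge2$ and write $\rho=\rho_m$. This root is unique by Descartes' rule of signs. Since $\mathcal P_m(1)=1-m<0$ and $\mathcal P_m(2)=2^m>0$, we have $1<\rho<2$. Define
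\[
h(x)=\frac{x+1}{\rho},\qquad a_0=1,\qquad a_{j+1}=h(a_j)\quad(0\le j<m).
\]
Then $a_m=(2+\rho+\cdots+\rho^{m-1})/\rho^m=2$, because $\mathcal P_m(\rho)=0$. Also, $a_1-a_0=(2-\rho)/\rho$, and $h$ divides differences by $\rho$. Hence
\begin{equation}\label{eq:gaps}
a_{j+1}-a_j=\frac{2-\rho}{\rho^{j+1}} .
\end{equation}
So the points $1=a_0<a_1<\cdots<a_m=2$ cut $[1,2]$ into $m$ intervals of decreasing length. They give the known lower bound, whose proof we include.

\begin{lemma}[Gonzalez, Ibarra, and Sahni \cite{gis}]\label{lem:lower}
For every $m\ge2$, some instance $I$ with $m$ processors has $LPT(I)/OPT(I)\ge\rho$.
\end{lemma}
\begin{proof}
Take speeds $a_m,\dots,a_1$ and $m+1$ tasks of sizes $a_{m-1},\dots,a_1,a_0,1$. We get makespan $1$ by putting the two tasks of size $1$ on the processor of speed $a_m=2$, and the task of size $a_j$ on the processor of speed $a_j$ for $1\le j<m$.

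For $j=m-1,\dots,0$ in turn, LPT puts the task of size $a_j$ on the fastest empty processor, whose speed is $a_{j+1}$. Indeed, the task finishes there before time $1$, whereas on an occupied processor of speed $a_{k+1}$ it would finish at time $(a_k+a_j)/a_{k+1}\ge(a_k+1)/a_{k+1}=\rho$. The last task then finishes at time $(a_k+1)/a_{k+1}=\rho$, whichever processor receives it. \qed
\end{proof}

\subsection{The Weight Function}

\begin{definition}
Let $g:[1,\infty)\to[1,\infty)$ be the function that is linear on each interval $[a_j,a_{j+1}]$ and satisfies
\[
g(a_j)=1+\frac jm\quad(0\le j\le m),\qquad g(x)=x\quad(x\ge2).
\]
The \emph{weight} of a set $T$ of tasks, each of size at least $1$, is $G(T)=\sum_{i\in T}g(t(i))$.
\end{definition}

The function $g$ is continuous and strictly increasing. It is convex on $[1,2]$, since it rises by the same amount on intervals of decreasing length. As $g(1)=1$ and $g(2)=2$, it follows that
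\begin{equation}\label{eq:below}
g(x)\le x\qquad\text{for all }x\ge1 .
\end{equation}

\section{From Weights to Sizes}

We need two more inequalities for $g$. The first will handle a processor that holds one task in the LPT schedule, and the second a processor that holds several.

\begin{lemma}\label{lem:one}
For all $x\ge1$, we have $g(h(x))\le g(x)+1/m$.
\end{lemma}
\begin{proof}
For $j\le m-2$, the map $h$ sends $[a_j,a_{j+1}]$ affinely onto $[a_{j+1},a_{j+2}]$. So equality holds on $[1,a_{m-1}]$. For $x\ge a_{m-1}$ we have $h(x)\ge2$, so the left side has slope $1/\rho<1$. The right side has slope at least $1$ there, because $[a_{m-1},2]$ is the shortest of the $m$ intervals and so has length at most $1/m$. \qed
\end{proof}

The next lemma is the only source of the restriction $m\le5$.

\begin{lemma}\label{lem:many}
If $2\le m\le5$, then for all $x\ge1$,
\[
g(x)\ge\frac x\rho+\frac12\Bigl(\frac1\rho-\frac1m\Bigr).
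\]
\end{lemma}
\begin{proof}
Since $g$ is piecewise linear and has slope $1>1/\rho$ on $[2,\infty)$, it suffices to check the points $x=a_j$. At $a_j$, the claim reads
\[
c_j\le2j+1,\qquad\text{where}\quad c_j=m\Bigl(\frac{2a_j+1}{\rho}-2\Bigr).
\]
By (\ref{eq:gaps}), the differences $c_{j+1}-c_j$ decrease. So we need only $c_0\le1$, $c_1\le3$, and $c_2-c_1\le2$. These three quantities are
\[
c_0=m\Bigl(\frac3\rho-2\Bigr),\qquad
c_1=m\Bigl(\frac4{\rho^2}+\frac1\rho-2\Bigr),\qquad
c_2-c_1=\frac{2m(2-\rho)}{\rho^3},
\]
and each expression is decreasing in $\rho\in(1,2)$. The number $r$ in the table below has $\mathcal P_m(r)<0$, so $r<\rho$. Substituting $r$ for $\rho$ gives the listed bounds.
\[
\setlength{\arraycolsep}{8pt}
\begin{array}{cc|ccc}
m&r&c_0&c_1&c_2-c_1\\ \hline
2&1.28&<0.69&<2.45&<1.38\\
3&1.38&<0.53&<2.48&<1.42\\
4&1.43&<0.40&<2.63&<1.56\\
5&1.45&<0.35&<2.97&<1.81
\end{array}
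\]
The last three columns are below $1$, $3$, and $2$, as required. \qed
\end{proof}

We can now turn a difference in weight into a bound on size.

\begin{lemma}\label{lem:key}
Let $2\le m\le5$, and let $A$ and $B$ be sets of tasks in which every task has size at least $1$. If $G(B)+1/m\le G(A)$, then $t(B)+1\le\rho\,t(A)$.
\end{lemma}
\begin{proof}
The set $A$ has positive weight, so $t(A)\ge1$. This proves the claim if $B$ is empty. Otherwise, as $g$ is strictly increasing, it suffices to prove the first and last inequalities in
\[
g\bigl(h(t(B))\bigr)\;\le\;G(B)+\frac1m\;\le\;G(A)\;\le\;g(t(A)).
\]

The last one is an equality if $|A|=1$. If $|A|\ge2$, then $t(A)\ge2$, and (\ref{eq:below}) gives $G(A)\le t(A)=g(t(A))$.

The first one is Lemma~\ref{lem:one} if $|B|=1$. If $|B|\ge2$, we sum Lemma~\ref{lem:many} over $B$. Using $1/\rho>1/m$ and then (\ref{eq:below}), we get
\[
G(B)+\frac1m\;\ge\;\frac{t(B)}\rho+\Bigl(\frac1\rho-\frac1m\Bigr)+\frac1m\;=\;h(t(B))\;\ge\;g\bigl(h(t(B))\bigr),
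\]
which completes the proof. \qed
\end{proof}

\section{Tight Approximation Ratios for Two to Five Processors}

\begin{theorem}
For $m\in\{2,3,4,5\}$, the maximum of $LPT(I)/OPT(I)$ over all instances $I$ with $m$ uniform processors is $\rho_m$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:lower}, only the upper bound remains. Number the tasks in the order in which LPT assigns them, and choose one that finishes at time $LPT(I)$. Deleting all later tasks preserves $LPT(I)$ and does not increase $OPT(I)$. We may thus assume that the chosen task is task $n$. After scaling all sizes, we may also assume that $t(n)=1$, so that every size is at least $1$.

Let $B_p$ be the set of tasks on processor $p$ just before LPT assigns task $n$, and let $A_p$ be the set of tasks on $p$ in an optimal schedule. The sets $A_p$ partition $\{1,\dots,n\}$, and the sets $B_p$ partition $\{1,\dots,n-1\}$. Therefore
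\[
\sum_{p=1}^m\bigl(G(A_p)-G(B_p)\bigr)=g(t(n))=1,
\]
and some processor $p$ has $G(B_p)+1/m\le G(A_p)$. LPT finishes task $n$ no later than it would on $p$. By Lemma~\ref{lem:key},
\[
LPT(I)\;\le\;\frac{t(B_p)+1}{s(p)}\;\le\;\rho\,\frac{t(A_p)}{s(p)}\;\le\;\rho\,OPT(I),
\]
which is the desired bound. \qed
\end{proof}

\section{Conclusion}

One weight function yields the tight LPT ratio on two to five uniform processors. The upper bound uses only that the last task is a smallest one and is placed greedily. The positions of the earlier tasks play no role, which is why no structural analysis of the two schedules is needed.

We make no claim about the tight ratio for $m\ge6$. Lemmas~\ref{lem:lower} and~\ref{lem:one} hold for every $m\ge2$, but Lemma~\ref{lem:many} fails for $m=6$, where $c_1\approx3.1$. Going further in this way would require a finer estimate or a different weight function.

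\end{document}
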